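\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\Sq}{\mathbb{S}^q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\inlaw}{\rightsquigarrow}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The null distribution of the stereographic test of uniformity\\ in every dimension}
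\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The null limit of the stereographic statistic for testing uniformity on $\Sq$ is known for $q\geq3$. For every $q\geq1$, we give an explicit approximation to its null distribution function with uniform error $O(1/n)$. This covers the ordinary sphere, where the kernel has infinite variance and the best normal approximation has error of order $1/\log n$, and the circle, where the kernel is not integrable. The proof rests on a factorization of the characteristic function of rotation-invariant $U$-statistics that needs no moments. We also obtain the local power of the untruncated test, whose detection threshold on the ordinary sphere carries a logarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\bX_1,\ldots,\bX_n$ be independent observations with common law $\mathrm{P}$ on $\Sq:=\{\bx\in\mathbb{R}^{q+1}:\|\bx\|=1\}$, $q\geq1$, and let $\nu$ be the uniform law on $\Sq$. Many tests of $\Hcal_0:\mathrm{P}=\nu$ add up a kernel over the angles $\theta_{ij}:=\cos^{-1}(\bX_i'\bX_j)$. The stereographic test of \cite{FG24} uses
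\[
\psi(\theta):=\cot(\theta/2)+a\tan(\theta/2),\qquad a\in[-1,1].
\]
Their Theorem 1 gives a weighted chi-squared null limit for $q\geq3$, without a rate. It leaves out the two most common sample spaces, $\mathbb{S}^1$ and $\mathbb{S}^2$. Their Theorem 2 gives the local power of a truncated statistic, and they conjecture an analogous result without truncation.

General theory fills part of this gap. The $O(1/n)$ bound of \cite{BG99} for degenerate $U$-statistics asks for a third moment of the kernel, so it applies precisely when $q\geq4$. Normal and stable limits for singular kernels can be obtained by the methods of \cite{JJ86} and \cite{DDMS02}, which give no rates. \cite{DST16} give rates for stable limits of index less than one. For square-integrable singular kernels, determinant formulas for the limiting Laplace transform have recently been proved by \cite{DJ26}, \cite{DGR26}, and \cite{WZ26}. To our knowledge, no approximation of the distribution function with error $O(1/n)$ was available for $q\leq3$.

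This article gives such approximations. Section \ref{sec:motiv} explains the approach, and Section \ref{sec:stat} factorizes the characteristic function of the statistic. Section \ref{sec:null} contains the main theorem. Section \ref{sec:power} shows that the conjectured local power is correct for $q\geq3$ and does not extend to $q=2$. All proofs are collected in the Appendix.

\section{Motivation}
\label{sec:motiv}

Under $\Hcal_0$, the length $Y:=\cot(\theta_{12}/2)$ of a stereographic projection has the same law as $1/Y$, with density
\begin{align}
p_q(y)=\beta_q\,\frac{y^{q-1}}{(1+y^2)^{q}},\quad y>0,\qquad \beta_1=\frac2\pi,\quad\beta_2=2,\quad\beta_3=\frac{16}{\pi}.\label{eq:dens}
\end{align}
Hence $\psi(\theta_{12})=Y+a/Y$ has finite moments only of orders below $q$. In low dimensions, a few nearly coincident or nearly antipodal pairs have a visible effect on the statistic, and a Gaussian quadratic form cannot reproduce that effect.

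Rotation invariance suggests another starting point. Under $\Hcal_0$, the angles indexed by the edges of a forest are independent, so dependence comes only from cycles. We therefore first treat the $\binom n2$ summands as independent, which keeps their tails intact, and then correct for the cycles. This parallels the summation of ring diagrams in the Mayer expansion of statistical mechanics. Since a cycle has at least three edges, the correction involves only third and higher powers of eigenvalues. These are summable on $\mathbb{S}^2$, although the squares are not. Proposition \ref{prp:fact} below makes this heuristic rigorous.

\section{Test statistic and characteristic function}
\label{sec:stat}

Until Section \ref{sec:power}, all probabilities are taken under $\Hcal_0$. We identify a function of the angle with a kernel on $\Sq\times\Sq$. By the Funk--Hecke formula, an integrable kernel $u$ acts on the $d_k$-dimensional space of spherical harmonics of degree $k$ as multiplication by $\E[u(\theta_{12})P_k(\cos\theta_{12})]$. Here $P_k$ is the Gegenbauer polynomial (Chebyshev if $q=1$) normalized by $P_k(1)=1$, and $|P_k|\leq1$. We call this number the $k$th eigenvalue of $u$.

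For $q\geq2$, Proposition 1 in \cite{FG24} gives the eigenvalues of $\psi$:
\begin{align}
w_{2k}=(q-1)\alpha_{k,q}(1+a),\qquad w_{2k+1}=(q-1)\alpha_{k,q}\frac{2k+1}{2k+q}(1-a),\qquad k\geq0,\label{eq:w}
\end{align}
with $\alpha_{k,q}:=\Gamma(k+1/2)^2\Gamma((q-1)/2)^2/[2\pi\Gamma(k+q/2)^2]$. In particular, $w_0=\E[\psi(\theta_{12})]$. If $q=2$, then $w_0=(1+a)\pi/2$, $w_k=O(1/k)$, and $d_k=2k+1$. The stereographic statistic is
\[
T_n(a):=\frac2n\sum_{i<j}h(\theta_{ij}),\qquad h:=\psi-w_0,\qquad q\geq2.
\]
On the circle there is no mean to subtract, and we define
\[
T_n(a):=\binom n2^{-1}\sum_{i<j}\psi(\theta_{ij})-\frac2\pi\left\{(1+a)\left(\log\binom n2+1-\gamma\right)-a\log|a|\right\},\qquad q=1,
\]
where $\gamma$ is Euler's constant and $0\log0:=0$.

The first result describes a single summand.

\begin{proposition}\label{prp:pair}
Let $m(s):=\E[e^{\ri s\psi(\theta_{12})}]$. As $s\downarrow0$, $\log m(s)$ equals
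\begin{align*}
&-(1+|a|)s+\tfrac{2\ri}{\pi}s\left\{(1+a)\left(\log\tfrac1s+1-\gamma\right)-a\log|a|\right\}+O(s^2\log^2s),&&q=1,\\
&\ri w_0s-s^2\left\{(1+a^2)\log\tfrac2s+c_a\right\}+O\left(s^3\log\tfrac1s\right),&&q=2,\\
&\ri w_0s-\tfrac12s^2\E[h^2]+\tfrac{8}{3\pi}(1+a^3)(\ri s)^3\log\tfrac1s+O(s^3),&&q=3,\\
&\ri w_0s-\tfrac12s^2\E[h^2]+O(s^3),&&q\geq4,
\end{align*}
where
\[
c_a:=(1+a^2)\left(\frac32-\gamma-\log2\right)-a^2\log|a|-\frac{(1-a)^2}{2}-\frac{\pi^2(1+a)^2}{8}+\frac{\ri\pi}{2}(1+a|a|).
\]
\end{proposition}

The second result passes from one summand to the whole sum. It holds for arbitrary kernels. Set
\[
g(z):=-\tfrac12\left\{\log(1-z)+z+z^2/2\right\},\qquad\re z\leq1/2.
\]

\begin{proposition}\label{prp:fact}
For each $M\geq1$ there are constants $C_M$ and $n_M$, depending only on $M$, with the following property. Let $q\geq1$, and let $\phi:(0,\pi)\to\mathbb{R}$ be measurable with $m:=\E[e^{\ri\phi(\theta_{12})}]\neq0$. Let $\lambda_k$ be the eigenvalues of $u:=e^{\ri\phi}/m-1$, and put
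\[
\tau:=n(|m|^{-2}-1)^{1/2},\qquad\tau_*:=n\max_k|\lambda_k|\leq\tau.
\]
If $n\geq n_M$ and $\tau\leq n^{1/10}$, then $A_n:=m^{\binom n2}\exp\{\sum_{k\geq1}d_kg(n\lambda_k)\}$ is well defined and
\[
\bigg|\E\exp\Big\{\ri\sum_{i<j}\phi(\theta_{ij})\Big\}-A_n\bigg|\leq C_M\,\frac{\tau_*\tau^2(1+\tau)^5}{n}\left(|A_n|+n^{-M}\right).
\]
\end{proposition}

Apart from the term $n^{-M}$, the error is relative to $A_n$. This is what avoids a logarithmic loss in the Fourier inversion. The proof adds one observation at a time, as in the cavity method, and derives a hierarchy of equations for the Hoeffding components of the exponential. Controlling such a hierarchy through the orthogonality of the components of a bounded function is an idea used for particle dynamics by \cite{BDJ24}.

\section{Null asymptotic distribution}
\label{sec:null}

Let $F_n$ and $\chi_n$ be the distribution function and the characteristic function of $T_n(a)$. For $q\geq3$, let $F_\infty$ and $\chi_\infty$ be those of $\sum_{k\geq1}w_k(Y_k-d_k)$, where the $Y_k$ are independent chi-squared variables with $d_k$ degrees of freedom. For $q=1$, let $F_\infty$ be the stable distribution function of index one with characteristic function
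\[
\chi_\infty(t):=\exp\left\{-(1+|a|)|t|-\tfrac{2\ri}{\pi}(1+a)\,t\log|t|\right\}.
\]
For $q=2$ and $t>0$, define
\begin{align}
\chi_n^*(t)&:=\exp\bigg\{-2t^2\Big[(1+a^2)\log\frac nt+c_a\Big]+\sum_{k\geq1}(2k+1)\,g(2\ri tw_k)\bigg\},\label{eq:chistar}\\
G_n(x)&:=\frac12-\frac1\pi\int_0^1\im\left\{e^{-\ri tx}\chi_n^*(t)\right\}\frac{\rd t}{t}.\nonumber
\end{align}
The terms of the series in \eqref{eq:chistar} are $O(k^{-2})$ and do not depend on $n$.

\begin{theorem}\label{thm:main}
Fix $a\in[-1,1]$ and $q\geq1$. Under $\Hcal_0$, the following hold uniformly in $x\in\mathbb{R}$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $q=1$, then $F_n(x)=F_\infty(x)+O(1/n)$. For $a\geq0$, $\sup_x|F_n(x)-F_\infty(x)|$ has exact order $1/n$.
\item[(ii)] If $q=2$, then $F_n(x)=G_n(x)+O(1/n)$.
\item[(iii)] If $q=3$, then
\[
F_n(x)=F_\infty(x)-\frac{32(1+a^3)}{3\pi}\,\frac{\log n}{n}\,F_\infty'''(x)+O(1/n).
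\]
\item[(iv)] If $q\geq4$, then $F_n(x)=F_\infty(x)+O(1/n)$.
\end{enumerate}
\end{theorem}

The new statements are (i)--(iii). Part (iv) also follows from \cite{BG99}, and is included because the same proof gives it. By (iii), the convergence in Theorem 1 of \cite{FG24} has exact rate $(\log n)/n$ on $\mathbb{S}^3$ unless $a=-1$. The four approximations are continuous in $x$, so $p$-values computed from them give tests of size $\alpha+O(1/n)$ in every dimension, with no truncation of the kernel. We have not tracked the constants in the remainders.

On $\mathbb{S}^2$ the statistic is asymptotically normal, but every normal approximation is far less accurate than $G_n$. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:normal}
Let $q=2$ and $v_n:=4(1+a^2)\log n$. Under $\Hcal_0$, $T_n(a)/\sqrt{v_n}\inlaw\mathcal{N}(0,1)$. Moreover,
\[
\sup_x|F_n(x\sqrt{v_n})-\Phi(x)|\sim\frac{1}{4\sqrt{2\pi e}}\,\frac{\log\log n}{\log n},\qquad
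\inf_{\mu\in\mathbb{R},\,\sigma>0}\ \sup_x\left|F_n(x)-\Phi\Big(\frac{x-\mu}{\sigma}\Big)\right|\asymp\frac1{\log n}.
\]
\end{corollary}

\section{Power against local alternatives}
\label{sec:power}

Let $q\geq2$. Following \cite{GPV21} and \cite{FG24}, let the sample have $\nu$-density proportional to $\bx\mapsto f(\kappa_n\bx'\bmu)$, where $\bmu\in\Sq$, $f\geq0$, $f(0)=1$, and $0<\kappa_n\to0$. Assume that, for some $k\geq1$, $f$ is $k$ times differentiable at zero and $w_kf^{(k)}(0)\neq0$. Let $k_*$ be the smallest such $k$. Put $e(\bx):=f^{(k_*)}(0)(\bx'\bmu)^{k_*}/k_*!$, and let $\xi_k$ be the squared $L^2(\nu)$-norm of the projection of $e$ on the harmonics of degree $k$. Then $\xi:=\sum_{k=1}^{k_*}w_k\xi_k>0$.

\begin{theorem}\label{thm:power}
Under these alternatives, the following hold for $b\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $q=2$ and $n\kappa_n^{2k_*}/\sqrt{v_n}\to b$, then $T_n(a)/\sqrt{v_n}\inlaw\mathcal{N}(b\xi,1)$.
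\item[(ii)] If $q\geq3$ and $n\kappa_n^{2k_*}\to b$, then $T_n(a)\inlaw\sum_{k\geq1}w_k(\widetilde Y_k-d_k)$, where the $\widetilde Y_k$ are independent chi-squared variables with $d_k$ degrees of freedom and noncentrality $b\xi_k$.
\end{enumerate}
If instead $b=\infty$, the statistics in (i) and (ii) tend to $+\infty$ in probability.
\end{theorem}

Part (ii) confirms the conjecture of \cite{FG24} for $q\geq3$. Its contiguous case $k_*=1$ is classical \citep{Gregory77}. By part (i), the detection threshold on $\mathbb{S}^2$ is $\kappa_n\asymp n^{-1/(2k_*)}(\log n)^{1/(4k_*)}$. At the rate $n^{-1/(2k_*)}$, which the truncated test detects, the power of the untruncated test tends to its level.

\appendix

\section{Proofs}

Positive constants $c$ and $C$ may change from line to line, and $n$ is taken large enough.

\begin{proof}[Proof of Proposition \ref{prp:pair}]
Since $Y$ and $1/Y$ have the same law,
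\[
\E[G(\psi)]=\sum_{(b,b')}\int_1^\infty G(by+b'/y)\,p_q(y)\,\rd y,
\]
where the sum has the two terms $(b,b')=(1,a)$ and $(b,b')=(a,1)$. Put $e_j(x):=e^{\ri x}-\sum_{l<j}(\ri x)^l/l!$.

Let $q\leq2$. We have $|e_{q+1}(x)|\leq|x|^{q+1}$, $|e_{q+1}'(x)|\leq|x|^q$, and $p_q(y)=\beta_qy^{-q-1}(1+O(y^{-2}))$. So, for $y\geq1$,
\[
\left|e_{q+1}(s(by+b'/y))p_q(y)-e_{q+1}(sby)\beta_qy^{-q-1}\right|\leq Cs^{q+1}y^{-2}.
\]
Therefore, up to $O(s^{q+1})$, $\E[e_q(s\psi)]$ equals
\[
\sum_{(b,b')}\left\{\beta_q\int_1^\infty\frac{e_q(sby)}{y^{q+1}}\,\rd y+\frac{(\ri s)^q}{q!}\int_1^\infty\left[(by+b'/y)^qp_q(y)-\frac{\beta_qb^q}{y}\right]\rd y\right\}.
\]
The second integral is $(b'-b)(\log2)/\pi$ for $q=1$, and $bb'-b^2(\log2+\frac12)+b'^2(\log2-\frac12)$ for $q=2$. Its sum over the two terms is $0$ and $-(1-a)^2$, respectively. For the first integral, the series of the exponential integral gives, as $x\to0$,
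\begin{align*}
\int_1^\infty e_1(xy)y^{-2}\,\rd y&=-\tfrac\pi2|x|+\ri x\big(\log\tfrac1{|x|}+1-\gamma\big)+O(x^2),\\
2\int_1^\infty e_2(xy)y^{-3}\,\rd y&=-x^2\big(\log\tfrac1{|x|}+\tfrac32-\gamma+\tfrac{\ri\pi}2\sgn x\big)+O(|x|^3).
\end{align*}
Taking logarithms proves both cases. For $q=2$, this last step adds $w_0^2s^2/2=\pi^2(1+a)^2s^2/8$.

For $q=3$, expand $e^{\ri s\psi}$ to third order on $\{s\leq Y\leq1/s\}$ and to second order elsewhere. By \eqref{eq:dens}, both remainders have expectation $O(s^3)$, and $\E[\psi^3;s\leq Y\leq1/s]=\beta_3(1+a^3)\log(1/s)+O(1)$. Taking logarithms gives the claim. For $q\geq4$, use $\E|\psi|^3<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:fact}]
In this proof, $C$ depends only on $M$, $C_k$ depends only on $k$, and norms are $L^2$-norms for powers of $\nu$. The case $\tau=0$ is trivial. Otherwise, put
\[
\delta:=\tau/n,\qquad\varepsilon:=\tau/\sqrt n,\qquad\Lambda:=1+\tau,\qquad\omega:=n^{1/10}.
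\]
Write $u_{\bx}:=u(\bx,\cdot)$. Then $\int u_{\bx}\,\rd\nu=0$, $\|u_{\bx}\|^2=\sum_kd_k|\lambda_k|^2=\delta^2$, and $|u|\leq3$. From $|1+u|^2=1+\delta^2$ we get $2\re u=\delta^2-|u|^2$. Thus $n|\re\lambda_k|\leq n\delta^2=\varepsilon^2\leq1/2$, so $A_n$ is well defined and
\begin{align}
|1-v\lambda_k|\geq\max\{1/2,\,v|\lambda_k|\},\qquad0\leq v\leq n.\label{eq:res}
\end{align}

\emph{Step 1: the hierarchy.} Let $W_N:=\exp\{\ri\sum_{i<j\leq N}\phi(\theta_{ij})\}$ and $\varphi_N:=\E[W_N]$. Fix $2\leq N<n$, write $[k]:=\{1,\ldots,k\}$, and consider the Hoeffding decomposition
\[
W_N=\sum_{A\subset[N]}\sigma_{|A|}(\bX_A).
\]
Each $\sigma_k$ is symmetric and integrates to zero in each variable. We have $\sigma_0=\varphi_N$, and $\sigma_1=0$ by rotation invariance. Put $r_k:=\binom Nk^{1/2}\|\sigma_k\|$, with $r_k:=0$ for $k>N$. Since $|W_N|=1$, orthogonality gives $\sum_kr_k^2=1$.

Let $Q_j$ subtract the mean in the variable $\bx_j$. Let $L_{\bx,j}$ be multiplication by $u_{\bx}(\bx_j)$ followed by $Q_j$. Let $K_{\bx}$ integrate the last variable against $u_{\bx}$. Then $\|L_{\bx,j}\|\leq3$ and $\|K_{\bx}\|\leq\delta$.

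For fixed $\bx$, let $\rho_k(\bx;\bx_1,\ldots,\bx_k)$ be the Hoeffding component on $[k]$ of $W_N\prod_{j\leq N}(1+u_{\bx}(\bX_j))$. It is obtained by applying $Q_j$ for $j\leq k$ and integrating out the other variables. Grouping the sets $A$ by $B=A\cap[k]$ and $\ell=|A\setminus[k]|$ gives $\rho_k=\sum_{p=0}^k\sum_{\ell=0}^{N-k}\rho_k^{p,\ell}$, where
\[
\rho_k^{p,\ell}(\bx;\cdot):=\binom{N-k}{\ell}\sum_{\substack{B\subset[k]\\|B|=k-p}}\ \prod_{j\in[k]\setminus B}u_{\bx}(\bx_j)\ \Big[\prod_{j\in B}(I+L_{\bx,j})\Big](K_{\bx}^\ell\sigma_{k-p+\ell})(\bx_B).
\]
With $b=k-p$,
\[
\binom{N-k}{\ell}^2\binom{N}{b+\ell}^{-1}\leq\frac{N^\ell}{\ell!}\binom{N-b}{\ell}\binom N{b+\ell}^{-1}=\frac{N^\ell}{\ell!}\binom{b+\ell}{b}\binom Nb^{-1}\leq C_kN^{\ell-b}.
\]
Hence, for every $\bx$,
\begin{align}
N^{k/2}\|\rho_k^{p,\ell}(\bx;\cdot)\|\leq C_k\,\varepsilon^{p+\ell}\,r_{k-p+\ell}.\label{eq:term}
\end{align}

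Two terms need a finer description. If $\sigma$ does not depend on $\bx$, then $\int\|L_{\bx,j}\sigma\|^2\,\rd\nu(\bx)\leq\delta^2\|\sigma\|^2$ by Fubini's theorem. Operators acting on different variables commute, so in any product containing a factor $L_{\bx,j}$ that factor can be applied first. Let $U$ be the integral operator with kernel $u$, acting on the first variable. With norms now taken over all variables, $\bx$ included, we obtain
\begin{align}
\|\rho_k^{0,0}-\sigma_k\|\leq C_k\delta\|\sigma_k\|,\qquad\|\rho_{k-1}^{0,1}-(N-k+1)U\sigma_k\|\leq C_k\varepsilon^2\|\sigma_k\|.\label{eq:fine}
\end{align}

The function $m^{-N}W_{N+1}=W_N\prod_{j\leq N}(1+u(\bX_{N+1},\bX_j))$ is symmetric in all $N+1$ observations. Its Hoeffding components on $[k]$ and on $\{N+1\}\cup[k-1]$ therefore have the same kernel:
\begin{align}
\int\rho_k(\bx;\bx_1,\ldots,\bx_k)\,\rd\nu(\bx)=Q_1\rho_{k-1}(\bx_1;\bx_2,\ldots,\bx_k),\qquad2\leq k\leq N.\label{eq:exch}
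\end{align}
Note that $Q_1$ annihilates $\sigma_{k-1}(\bx_2,\ldots,\bx_k)$ and fixes $U\sigma_k$, and that $\sqrt N\varepsilon\leq\tau$. Inserting \eqref{eq:term} and \eqref{eq:fine} in \eqref{eq:exch} gives
\begin{align}
\{I-(N-k+1)U\}\sigma_k=Q_1\rho_{k-1}^{1,0}+\mathcal{E}_k,\label{eq:hier}
\end{align}
where, with $0\leq p\leq k$ in the first sum and $0\leq p\leq k-1$ in the second,
\begin{align}
N^{k/2}\|\mathcal{E}_k\|\leq C_k\Big\{(\delta+\varepsilon^2)r_k+\varepsilon r_{k-1}+\sum_{p+\ell\geq1}\varepsilon^{p+\ell}r_{k-p+\ell}+\tau\sum_{p+\ell\geq2}\varepsilon^{p+\ell-1}r_{k-1-p+\ell}\Big\}.\label{eq:Ek}
\end{align}
The operator on the left of \eqref{eq:hier} is diagonal in a basis of products of spherical harmonics. By \eqref{eq:res}, its inverse has norm at most $2$. Each $r_j$ occurs at most $k+1$ times in each sum in \eqref{eq:Ek}, always with a power of $\varepsilon$ at least $\max\{1,j-k\}$. Thus, for $k\geq2$,
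\begin{align}
r_k\leq C_k\Big\{\tau r_{k-2}+\Lambda\varepsilon\sum_{j\leq k}r_j+\Lambda\sum_{j>k}\varepsilon^{j-k}r_j\Big\}.\label{eq:rec}
\end{align}

\emph{Step 2: closing the hierarchy.} Let $J:=\lceil10M\rceil$ and $R:=\max_k\omega^{-k}r_k>0$. Since $\varepsilon\omega\leq1/2$, \eqref{eq:rec} gives
\begin{align}
r_k\leq C\{\tau r_{k-2}+\Lambda\varepsilon\omega^{k+1}R\},\qquad2\leq k\leq J.\label{eq:rec2}
\end{align}
For these $k$, it follows that $\omega^{-k}r_k\leq C(\tau\omega^{-2}+\Lambda\varepsilon\omega)R\leq Cn^{-1/10}R<R$. The maximum defining $R$ is therefore attained at $k=0$ or at some $k>J$. As $r_k\leq1$,
\begin{align}
R\leq|\varphi_N|+n^{-M}.\label{eq:R}
\end{align}

Now use $\varepsilon\omega^5=\tau$, $\Lambda\leq2\omega$, and $r_1=0$. From \eqref{eq:rec2} we get $r_2,r_3\leq C\tau R$ and then $r_4\leq C\Lambda^2R$. Also $\sum_{j\geq5}\varepsilon^{j-4}r_j\leq2\tau R$. Feeding these bounds into \eqref{eq:rec} with $k=3$ gives $r_3\leq C\Lambda^3\varepsilon R$. Consequently,
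\begin{align}
\sum_{j\geq3}\varepsilon^{j-2}r_j\leq C\Lambda^3\varepsilon^2R.\label{eq:tail}
\end{align}
For $k=2$, the terms $r_0$ and $r_2$ enter the two sums in \eqref{eq:Ek} only with a power of $\varepsilon$ at least two. Since $\delta\tau=\varepsilon^2$,
\[
N\|\mathcal{E}_2\|\leq C\Big\{\delta r_2+\Lambda\varepsilon^2(r_0+r_2)+\Lambda\sum_{j\geq3}\varepsilon^{j-2}r_j\Big\}\leq C\Lambda^4\varepsilon^2R.
\]
As $Q_1\rho_1^{1,0}=\varphi_Nu$, equation \eqref{eq:hier} yields
\begin{align}
N\big\|\sigma_2-\varphi_N\{I-(N-1)U\}^{-1}u\big\|\leq C\Lambda^4\varepsilon^2R.\label{eq:sigma2}
\end{align}

\emph{Step 3: recursion in $N$.} Put $u^{[\ell]}:=\int u_{\bx}^{\otimes\ell}\,\rd\nu(\bx)$. Integrating $\rho_0$ gives
\[
m^{-N}\varphi_{N+1}=\varphi_N+\sum_{\ell=2}^N\binom N\ell\int\sigma_\ell\,u^{[\ell]}\,\rd\nu^{\otimes\ell}.
\]
For $\ell\geq2$,
\[
\|u^{[\ell]}\|^2=\iint\langle u_{\bx},u_{\by}\rangle^\ell\,\rd\nu(\bx)\,\rd\nu(\by)\leq\delta^{2\ell-4}\sum_kd_k|\lambda_k|^4\leq(\tau_*/\tau)^2\delta^{2\ell}.
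\]
So the $\ell$th term has modulus at most $(\tau_*/\tau)\varepsilon^\ell r_\ell$. Apply \eqref{eq:tail} to the terms $\ell\geq3$ and \eqref{eq:sigma2} to the term $\ell=2$. In view of \eqref{eq:R},
\begin{align}
\varphi_{N+1}=m^N\left\{(1+z_N+\Delta_N)\varphi_N+\Delta_N'n^{-M}\right\},\qquad z_N:=\binom N2\sum_k\frac{d_k\lambda_k^3}{1-(N-1)\lambda_k},\label{eq:step}
\end{align}
with $|\Delta_N|,|\Delta_N'|\leq\Delta:=C\tau_*\tau^3\Lambda^4/n^2$. Here $n\Delta\leq Cn^{-1/5}$.

The two bounds in \eqref{eq:res} give $|z_N|\leq\tau_*\tau^2/n$ and $|z_N|\leq N\delta^2/2$. Since $|m|^{-N}=(1+\delta^2)^{N/2}\geq1+N\delta^2/2$, we have $|m^N(1+z_N+\Delta_N)|\leq1+\Delta$. Iterating \eqref{eq:step} from $\varphi_2=m$ therefore gives
\[
\varphi_n=m^{\binom n2}\exp\bigg\{\sum_{N=2}^{n-1}z_N+O\Big(n\Delta+\frac{\tau_*\tau^4}{n}\Big)\bigg\}+O(n\Delta\,n^{-M}).
\]
Finally, $g'(z)=z^2/\{2(1-z)\}$, so
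\[
g(n\lambda_k)=\int_0^n\frac{v^2\lambda_k^3}{2(1-v\lambda_k)}\,\rd v.
\]
The integrand is $O(|\lambda_k|^3)$ on $[0,2]$. On $[N,N+1]$, it differs from $\binom N2\lambda_k^3/\{1-(N-1)\lambda_k\}$ by at most $Cn\Lambda|\lambda_k|^3$. Hence
\[
\bigg|\sum_{N=2}^{n-1}z_N-\sum_kd_kg(n\lambda_k)\bigg|\leq Cn^2\Lambda\sum_kd_k|\lambda_k|^3\leq C\Lambda\tau_*\tau^2/n.
\]
All errors in the exponent are at most $C\tau_*\tau^2\Lambda^5/n\leq Cn^{-1/5}$, and the result follows.
\end{proof}

From now on, constants may depend on $q$ and $a$. For $t>0$, set $s:=2t/n$ if $q\geq2$, and $s:=t/\binom n2$ if $q=1$. Then $tT_n(a)-s\sum_{i<j}\psi(\theta_{ij})$ is deterministic. The next lemma treats the values of $t$ that are too large for Proposition \ref{prp:fact}. It starts from the symmetrization idea of \cite{Gotze79}.

\begin{lemma}\label{lem:high}
For each $\eta\in(0,1/20]$, $\sup_{n^\eta\leq t\leq n}|\chi_n(t)|=O(n^{-2})$.
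\end{lemma}

\begin{proof}
We use an elementary fact. If $Z$ has a density bounded by $C$ and supported in an interval of length $C$, then there is $c=c(C)>0$ such that
\begin{align}
\E[1-\cos(rZ-z)]\geq c\min\{1,r^2\},\qquad r,z\in\mathbb{R}.\label{eq:elem}
\end{align}
Indeed, for $r\neq0$, the probability that $rZ-z$ is within $b\min\{1,|r|\}$ of $2\pi\mathbb{Z}$ is $O(b)$, and so is at most $1/2$ for a small fixed $b$.

Let $N\leq n/2$, and let $\widetilde\bX_1,\ldots,\widetilde\bX_N$ be further independent uniform points. Put
\[
V(\by):=s\sum_{i\leq N}\{\psi(\bX_i,\by)-\psi(\widetilde\bX_i,\by)\},\qquad D:=\iint\{1-\cos(V(\by)-V(\bz))\}\,\rd\nu(\by)\,\rd\nu(\bz).
\]
Condition on $\bX_{N+1},\ldots,\bX_n$ and apply the Cauchy--Schwarz inequality. The interactions among these points cancel, and they can then be integrated out independently. Since $|\int e^{\ri V}\rd\nu|^2=1-D$,
\begin{align}
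|\chi_n(t)|^2\leq\E\Big|\int e^{\ri V}\,\rd\nu\Big|^{n-N}\leq\E[e^{-nD/4}].\label{eq:symm}
\end{align}

\emph{Case $q\geq2$.} Take $N=\lfloor n/2\rfloor$ and an integer $d\geq4/\eta$. Choose closed caps $B_0,\ldots,B_d$ of equal positive measure such that the $2d+2$ caps $\pm B_k$ are disjoint. Restrict the integral defining $D$ to $\bigcup_{k\geq1}B_k\times B_0$ and apply Jensen's inequality. With $\beta:=n\nu(B_0)^2/4$,
\begin{align}
\E[e^{-nD/4}]\leq\sup_{\by_0\in B_0,\ldots,\by_d\in B_d}\E\prod_{k=1}^d\exp\big[-\beta\{1-\cos(V(\by_k)-V(\by_0))\}\big].\label{eq:jensen}
\end{align}
Fix $\by_0,\ldots,\by_d$, and put $\zeta(\bx):=(\psi(\bx,\by_k)-\psi(\bx,\by_0))_{k=1}^d$. Given a unit vector $v\in\mathbb{R}^d$, choose $k$ with $|v_k|\geq d^{-1/2}$ and use polar coordinates about $\by_k$. We have $\psi'(\theta)\sim-2/\theta^2$ as $\theta\to0$, and all other singularities of $v\cdot\zeta$ are at a distance from $\by_k$ that is bounded below. Hence, on a fixed annulus $\theta_0\leq\theta\leq2\theta_0$, the function $v\cdot\zeta$ is bounded and its radial derivative has modulus at least one. These bounds are uniform in $v$ and in the points $\by_0,\ldots,\by_d$. Applying \eqref{eq:elem} conditionally on $\widetilde\bX_1$ and on $\bX_1$ lying in the annulus, we get
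\[
1-\big|\E[e^{\ri rv\cdot\zeta(\bX_1)}]\big|^2=\E\big[1-\cos\{rv\cdot\zeta(\bX_1)-rv\cdot\zeta(\widetilde\bX_1)\}\big]\geq c\min\{1,r^2\}.
\]
Now $e^{-\beta(1-\cos x)}=\sum_{j\in\mathbb{Z}}b_je^{\ri jx}$, where $b_j\geq0$, $\sum_jb_j=1$, and $b_j\leq b_0\leq C\beta^{-1/2}$. So the expectation on the right of \eqref{eq:jensen} equals
\[
\sum_{j\in\mathbb{Z}^d}b_{j_1}\cdots b_{j_d}\big|\E[e^{\ri sj\cdot\zeta(\bX_1)}]\big|^{2N}\leq e^{-cn}+Cn^{-d/2}\sum_{j\in\mathbb{Z}^d}e^{-cns^2|j|^2}\leq e^{-cn}+C(n^{-1/2}+t^{-1})^d.
\]
This is $O(n^{-4})$.

\emph{Case $q=1$.} Take $N=\lfloor n^{1+\eta/2}/t\rfloor$. Then $cn^{\eta/2}\leq N\leq n/2$, $nNs\asymp n^{\eta/2}$, and $s^2N^3\to0$. Call $i\leq N$ good if $\bX_i$ is at arc distance at least $1/(10N)$ from the other $2N-1$ points defining $V$ and from their antipodes. Each index is good with probability at least $3/4$. Good points are separated from one another, so moving one point changes their number by a bounded amount. By the bounded differences inequality, at least $N/2$ indices are good, except with probability $e^{-cN}$.

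For good $i$, let $I_i$ be the arc of points at signed distance between $s$ and $2s$ from $\bX_i$. These arcs are disjoint. On $I_i$, the derivative of $s\psi(\bX_i,\cdot)$ has exact order $1/s$, while the other terms of $V$ have total derivative $O(sN^3)=o(1/s)$. Thus \eqref{eq:elem} applies to $V(\by)$ with $\by$ uniform on $I_i$, and $\int_{I_i}\{1-\cos(V-z)\}\,\rd\nu\geq cs$ for every $z$. So $D\geq cNs$ when at least $N/2$ indices are good. By \eqref{eq:symm}, $|\chi_n(t)|^2\leq2\exp(-cn^{\eta/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a small $\eta\in(0,1/20]$, to be restricted in Step 2. For $0<t\leq n^\eta$, apply Proposition \ref{prp:fact} with $\phi=s\psi$ and $M=1$. This is allowed because, by Proposition \ref{prp:pair},
\[
\tau^2\asymp t\quad(q=1),\qquad\tau^2\asymp t^2\log(n/t)\quad(q=2),\qquad\tau^2\asymp t^2\quad(q\geq3).
\]
Define $\chi_n^*$ by \eqref{eq:chistar} if $q=2$, by $\chi_n^*:=\chi_\infty$ if $q=1$ or $q\geq4$, and, if $q=3$, by
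\[
\chi_n^*(t):=\chi_\infty(t)\exp\{B_a(\ri t)^3n^{-1}\log(n/t)\},\qquad B_a:=32(1+a^3)/(3\pi).
\]

\emph{Step 1: comparison of characteristic functions.} We claim that
\begin{align}
|\chi_n(t)-\chi_n^*(t)|\leq\frac{C\tau^2(1+\tau)^6}{n}\left(|\chi_n^*(t)|+n^{-1}\right),\qquad0<t\leq n^\eta.\label{eq:low}
\end{align}
By Proposition \ref{prp:fact}, it suffices to show that, after centering, the exponent of $A_n$ agrees with that of $\chi_n^*$ up to $O(\tau^2(1+\tau)^2/n)$. The remainders in Proposition \ref{prp:pair}, multiplied by $\binom n2$, are $O(\tau^3/n)$. For $q\geq2$, replacing $\binom n2$ by $n^2/2$ in the centered main terms costs $O(\tau^2/n)$. It remains to treat $\sum_kd_kg(n\lambda_k)$. We use that $|g'(z)|\leq|z|^2$ for $\re z\leq1/2$.

If $q=1$, then $|u|\leq C\min\{1,s|\psi|\}+C|m-1|$, and \eqref{eq:dens} gives $\E|u|^{3/2}\leq Cs$. By the Hausdorff--Young inequality,
\begin{align}
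\sum_kd_k|g(n\lambda_k)|\leq\sum_kd_k|n\lambda_k|^3\leq n^3\big(\E|u|^{3/2}\big)^2\leq C\tau^4/n.\label{eq:HY}
\end{align}

If $q\geq2$, then $\E|e^{\ri sh}-1-\ri sh|\leq C\,\E\min\{s^2h^2,s|h|\}\leq C\tau^2/n^2$. Since $u=e^{\ri sh}/\E[e^{\ri sh}]-1$, also $\E|u-\ri sh|\leq C\tau^2/n^2$. Thus $|n\lambda_k-2\ri tw_k|\leq C\tau^2/n$ for all $k\geq1$, and
\[
|g(n\lambda_k)-g(2\ri tw_k)|\leq C(\tau^2/n)\left(|n\lambda_k|^2+t^2w_k^2\right).
\]
Recall that $\sum_kd_k|n\lambda_k|^2=\tau^2$. For $q\geq3$, we have $\sum_{k\geq1}d_kw_k^2=\E[h^2]<\infty$, so the total error is $O(\tau^4/n)$. This suffices, because $\chi_\infty(t)=\exp\{-t^2\E[h^2]+\sum_{k\geq1}d_kg(2\ri tw_k)\}$.

For $q=2$, the degrees $k\leq n$ contribute $O(\tau^4/n)$, since $t^2\sum_{1\leq k\leq n}d_kw_k^2\leq Ct^2\log n\leq C\tau^2$. For $k>n$ we have $|n\lambda_k|\leq C(t+\tau^2)/n$, and so
\[
\sum_{k>n}d_k\left(|n\lambda_k|^3+t^3w_k^3\right)\leq C(\tau^3+\tau^4)/n.
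\]
This proves \eqref{eq:low}.

\emph{Step 2: integration.} If $q\neq2$, then $|\chi_n^*|=|\chi_\infty|$ decays faster than any power of $t$. For $q\geq3$, this holds because infinitely many $w_k$ are nonzero.

If $q=2$, then
\[
\re g(2\ri tw_k)=t^2w_k^2-\tfrac14\log(1+4t^2w_k^2)\leq\min\{t^2w_k^2,\,2t^4w_k^4\}.
\]
So the real part of the series in \eqref{eq:chistar} is at most $Ct^2\log(2+t)$, with $C$ not depending on $\eta$. For $\eta$ small enough, it follows that
\begin{align}
|\chi_n^*(t)|\leq e^{-y},\qquad y:=t^2\log(n/t)\asymp\tau^2,\qquad0<t\leq n^\eta.\label{eq:damp}
\end{align}
On this range, $\rd t/t\leq\rd y/y$.

Thus $\int_0^{n^\eta}\tau^2(1+\tau)^6|\chi_n^*|\,\rd t/t\leq C$ in every dimension. Also $\int_0^{n^\eta}\tau^2(1+\tau)^6\,\rd t/t\leq Cn^{4/5}$. From \eqref{eq:low} and Lemma \ref{lem:high}, we conclude that
\begin{align}
\int_0^{n^\eta}|\chi_n-\chi_n^*|\,\frac{\rd t}t+\int_{n^\eta}^n|\chi_n|\,\frac{\rd t}t+\frac1n\int_0^n|\chi_n|\,\rd t=O(1/n).\label{eq:ints}
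\end{align}

\emph{Step 3: inversion.} The smoothing inequality of \cite{Prawitz72} implies that every distribution function $F$ with characteristic function $\chi$ satisfies, for all $x$ and all $B>0$,
\[
\bigg|F(x)-\frac12+\frac1\pi\int_0^B\im\{e^{-\ri tx}\chi(t)\}\frac{\rd t}t\bigg|\leq\frac2B\int_0^B|\chi(t)|\,\rd t.
\]
Taking $B=n$ and using \eqref{eq:ints}, we get, uniformly in $x$,
\[
F_n(x)=\frac12-\frac1\pi\int_0^{n^\eta}\im\{e^{-\ri tx}\chi_n^*(t)\}\frac{\rd t}t+O(1/n).
\]
If $q=2$, then \eqref{eq:damp} bounds the integral over $[1,n^\eta]$ by $\int_{\log n}^\infty e^{-y}\,\rd y/y\leq1/n$. This proves (ii). If $q\neq2$, the integral can be extended to $(0,\infty)$ at a cost $O(1/n)$. Fourier inversion then gives (iv) and the upper bound in (i). If $q=3$, then
\[
\Big|\chi_n^*(t)-\chi_\infty(t)\Big\{1+B_a(\ri t)^3\frac{\log n}{n}\Big\}\Big|\leq C|\chi_\infty(t)|\Big\{\frac{t^3|\log t|}{n}+\frac{t^6\log^2n}{n^2}\Big\}.
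\]
Since $(\ri t)^3\chi_\infty(t)$ is the Fourier--Stieltjes transform of $-F_\infty'''$, part (iii) follows.

\emph{Step 4: the lower bound in (i).} Let $q=1$, $a\geq0$, and $t\in[1,2]$. Then $\tau=O(1)$ and $\tau_*\leq n\E|u|=O(n^{-1}\log n)$. Propositions \ref{prp:pair} and \ref{prp:fact}, together with \eqref{eq:HY} and $g(z)=z^3/6+O(|z|^4)$, give
\[
\chi_n(t)=\chi_\infty(t)\bigg\{1+\frac{n^3}6\sum_{k\geq1}d_k\lambda_k^3+o(1/n)\bigg\}.
\]
With $u_0:=e^{\ri s\psi}-1$, we have $m^3\sum_{k\geq1}d_k\lambda_k^3=\E[u_0(\theta_{12})u_0(\theta_{13})u_0(\theta_{23})]-(m-1)^3$, and the last term is $o(s^2)$.

Write the signed angles from $\bX_1$ to $\bX_2$ and $\bX_3$ as $2sx+j\pi$ and $2sy+j'\pi$, with $j,j'\in\{0,1\}$ and $|2sx|,|2sy|\leq\pi/2$. Where $2s|x-y|>\pi/2$, two of the three angles are at distance at least $\pi/8$ from $\{0,\pi\}$. This region contributes $O(s^2\E|u_0|)=o(s^2)$. Elsewhere, the integrand is dominated by $C\{(1+|x|)(1+|y|)(1+|x-y|)\}^{-1}$, which is integrable by Young's convolution inequality. By dominated convergence,
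\[
s^{-2}\sum_{k\geq1}d_k\lambda_k^3\to\pi^{-2}\{\mathcal{I}_1(-\ri)+3\mathcal{I}_a(-\ri)\},
\]
where
\[
\mathcal{I}_b(z):=\iint_{\mathbb{R}^2}(e^{-zb/|x|}-1)(e^{-zb/|y|}-1)(e^{-z/|x-y|}-1)\,\rd x\,\rd y.
\]
For $b\geq0$, $\mathcal{I}_b$ is holomorphic on $\re z>0$ and continuous on $\re z\geq0$. Scaling gives $\mathcal{I}_b(z)=z^2\mathcal{I}_b(1)$ for $z>0$, and hence on the closed half-plane. So $\mathcal{I}_b(-\ri)=-\mathcal{I}_b(1)\geq0$, with strict inequality for $b=1$. Therefore $n\{\chi_n(t)-\chi_\infty(t)\}\to c\,t^2\chi_\infty(t)$ boundedly on $[1,2]$, with $c>0$.

For any smooth $\zeta$ supported in $(1,2)$, Fubini's theorem and integration by parts give $|\int(\chi_n-\chi_\infty)\zeta\,\rd t|\leq C_\zeta\sup_x|F_n(x)-F_\infty(x)|$. Taking for $\zeta$ a nonnegative bump function times $\overline{\chi_\infty}$ proves the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
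Put $L:=\log n$ and $b_n^2:=4(1+a^2)(L+\frac12\log L)$. The series in \eqref{eq:chistar} is $O(t^3)$. Hence there is a complex constant $z_a$ such that, for $0<y\leq L^{1/8}$,
\[
\log\chi_n^*(y/b_n)=-\frac{y^2}2+\frac{y^2(\log y-z_a)}{2L}+O\big(L^{-3/2}y^2(1+y+|\log y|)\big).
\]
For $L^{1/8}\leq y\leq b_n$, \eqref{eq:damp} gives $|\chi_n^*(y/b_n)|\leq e^{-cy^2}$. By Theorem \ref{thm:main}(ii), uniformly in $x$,
\begin{align}
F_n(b_nx)=\Phi(x)+\frac{\Psi(x)}L+o(1/L),\quad\Psi(x):=-\frac1{2\pi}\int_0^\infty\im\{e^{-\ri xy}(\log y-z_a)\}\,ye^{-y^2/2}\,\rd y.\label{eq:edge}
\end{align}
The function $\Psi$ is bounded, $\sqrt{v_n}/b_n=1-(1+o(1))(\log L)/(4L)$, and $\sup_x|x\Phi'(x)|=(2\pi e)^{-1/2}$. This proves the normal limit, its exact rate, and the upper bound on the infimum.

If the lower bound failed, then along a subsequence there would be $\mu_n$ and $\sigma_n$ with $L\{\Phi((x-\mu_n)/\sigma_n)-\Phi(x)\}\to\Psi(x)$ for all $x$. Taking $x=0$ and $x=1$ shows that $\mu_n$ and $\sigma_n-1$ are $O(1/L)$. So $\Psi$ would be a linear combination of $\Phi'(x)$ and $x\Phi'(x)$, and its odd part would be the sine transform of a multiple of $ye^{-y^2/2}$. This contradicts the factor $\log y$ in \eqref{eq:edge}.
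\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $f_n$ be the $\nu$-density of the observations, so that $\epsilon_n:=\|f_n-1\|_\infty\to0$. Let $H$ be the integral operator with kernel $h$. It is symmetric, bounded on $L^\infty(\nu)$, and annihilates constants. If $w_j=0$, then by \eqref{eq:w} all eigenvalues with the parity of $j$ vanish, and $H$ annihilates $(\bx'\bmu)^j$. Taylor's formula therefore gives $f_n=f_n^0+\kappa_n^{k_*}e_n$, with $Hf_n^0=0$ and $e_n\to e$ uniformly. In particular, $\langle f_n,Hf_n\rangle=\kappa_n^{2k_*}(\xi+o(1))$.

Take independent pairs $(\bX_i,\bZ_i)$ with a common law, such that $\bZ_i\sim\nu$ and $\Prob(\bX_i\neq\bZ_i)\leq\epsilon_n$. Let $T_n^0$ be the statistic computed from the $\bZ_i$. The Hoeffding decomposition of the kernel $h(\bX_1,\bX_2)-h(\bZ_1,\bZ_2)$ gives
\[
T_n(a)-T_n^0=(n-1)\langle f_n,Hf_n\rangle+\frac{2(n-1)}n\kappa_n^{k_*}\sum_{i=1}^n\{He_n(\bX_i)-\E[He_n(\bX_1)]\}+R_n,
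\]
where the degenerate part $R_n$ depends linearly on $h$.

For a square-integrable function $\tilde h$ of the angle, the difference $\tilde h(\bX_1,\bX_2)-\tilde h(\bZ_1,\bZ_2)$ vanishes unless $\bX_1\neq\bZ_1$ or $\bX_2\neq\bZ_2$. Conditioning on the pair that differs shows that its second moment is at most $C\epsilon_n\|\tilde h\|^2$. For $q\geq3$, taking $\tilde h=h$ gives $R_n=o_{\Prob}(1)$. For $q=2$, take $\tilde h=h1_{\{|h|\leq n\}}$. By \eqref{eq:dens}, $\|\tilde h\|^2=O(\log n)$ and $\|h-\tilde h\|_{L^1}=O(1/n)$. So $\tilde h$ contributes $o_{\Prob}(\sqrt{v_n})$ to $R_n$, and $h-\tilde h$ contributes $O_{\Prob}(1)$. Thus $R_n=o_{\Prob}(\sqrt{v_n})$.

Since $He_n(\bX_1)-He(\bZ_1)\to0$ in $L^2$ and $\E[He(\bZ_1)]=0$, we arrive at
\[
T_n(a)=T_n^0+n\kappa_n^{2k_*}(\xi+o(1))+2\sqrt n\,\kappa_n^{k_*}\bigg\{\frac1{\sqrt n}\sum_{i=1}^nHe(\bZ_i)+o_{\Prob}(1)\bigg\}+R_n.
\]
The expression in braces is $O_{\Prob}(1)$. Part (i) and the claims for $b=\infty$ now follow from Corollary \ref{cor:normal} and Theorem \ref{thm:main}.

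For (ii), let $e_{kl}$ be the coefficients of $e$ in a real orthonormal basis of spherical harmonics. Truncating $h$ at degree $K$ changes $T_n^0$ by a centered variable of variance at most $2\sum_{k>K}d_kw_k^2$, which tends to zero as $K\to\infty$. The multivariate central limit theorem therefore gives
\[
T_n(a)\inlaw\sum_{k\geq1}w_k\sum_{l=1}^{d_k}\left\{(G_{kl}+\sqrt b\,e_{kl})^2-1\right\},
\]
with independent standard normal variables $G_{kl}$. As $\sum_le_{kl}^2=\xi_k$, this is the stated law.
\end{proof}

\end{document}
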